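# Provable Model Space Attacks on Transductive Defenses for Concentrated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transductive defense retrains on the perturbed test batch, so it moves after the attacker. Chen et al. (2021) broke several such defenses by attacking a few of the models they produce, and proposed this as a general principle. We prove a form of the principle for data that are $\sigma$-Lipschitz functions of Gaussian noise. First, we extend the isoperimetric lower bound on adversarial error from a fixed classifier to every transductive defense. At budget $\epsilon$, the defense's error is at least the isoperimetric bound for votes of $T$ of its models, minus $\epsilon/(2\sigma\sqrt T)$, in every dimension and for every batch size. Suppose there are two balanced classes, each the image of one Gaussian, and no vote of $O(\log(1/\alpha))$ models has clean error below $\alpha$. Then perturbations of size $O(\sigma\sqrt{\log(1/\alpha)})$ bring the defense close to chance. Next, we give a black-box attack that achieves this in time polynomial in the dimension, the batch size and $1/\alpha$, given the data generator and the noise behind each test point. Finally, for such classes, we show that secret training data and unbounded computation do not help in the worst case over tasks whose learning curve is a power law slower than $1/N$. Under an overlap assumption, rejection does not help either.

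## 1 Introduction

In the classic threat model for adversarial robustness, the defender fixes a classifier and the attacker responds. On concentrated data this order is fatal. If the classifier errs on a set of probability $\alpha$, then most inputs lie within distance $O(\sqrt{\log(1/\alpha)})$ of that set, measured in units of the noise [7, 8, 9].

Transductive defenses [4, 5] reverse the order. The defender sees the perturbed batch and only then chooses a model. The concentration argument no longer applies, because moving points into the error set changes the error set. Chen et al. [1] formalized this game and proposed the *principle of attacking model spaces*: look for one attack that defeats a small set of the models the defense can produce. Their Greedy Model Space Attack (GMSA) works well in experiments, and later evaluations found little benefit from test-time adaptation [2, 3]. We know of no earlier guarantee for an attack on general transductive defenses. In particular, it was unclear whether a small set of models suffices, and whether the resulting bilevel problem can be solved efficiently.

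In the first part of this work we show that moving last does not escape concentration. Let inputs be $\sigma$-Lipschitz functions of Gaussian noise, and put $r=\epsilon/\sigma$. Take two balanced classes, each the image of one Gaussian, and any set of models such that every vote of $T$ of them has clean error at least $\alpha$. Then a single attack gives *every* transductive defense whose models lie in that set an error of at least

$$\tfrac12\,\Phi\big(\Phi^{-1}(2\alpha)+r\big)-\frac{r}{2\sqrt T}.\tag{1}$$

The first term is exactly the optimal bound for one fixed classifier. The second is optimal up to a constant over a wide range of $T$. Neither depends on the dimension or the batch size. Theorem 1 gives the general form, for any number of classes and any mixture of such distributions.

We then make the attack efficient. GMSA can fail forever, even when its inner problem is solved exactly (Proposition 1). Our attack instead uses a small perturbation to simulate a soft choice among $M$ natural variations of the input. It needs $O(\log M)$ models and polynomially many black-box calls to the defense (Theorem 2).

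In the final part we study the usefulness of transductive learning when each class is the image of one Gaussian. A binary defense that beats chance under attack yields an ordinary learner with clean error $\tilde O(1/N)$ from $N$ examples, over a range of $N$ exponential in $r^2$ (Theorem 3). Hence, if the minimax learning curve is at least of order $N^{-\beta}$ with $\beta<1$, every defense with $n$ training and $m$ test points fails on some task at radius $O(\sigma\sqrt{\log(n+m)})$. We also show that if no small vote of tests can recognize part of one class with almost no false positives, then an attack can disguise each class as another. This defeats rejection (Theorem 4).

The tools we use are known: boosting, Gaussian isoperimetry and Föllmer's drift. Appendix A gives credit. The results also have limits. The efficient attack needs the generator and the latent noise, its polynomial is large, and we report no experiments.

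## 2 Preliminaries

**Notations.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$ and $\Phi$ the normal distribution function. We write $Q(g)=\int g\,dQ$. A model is a map from inputs to a finite label set, and all maps are measurable. Running times count real arithmetic, Gaussian samples and oracle calls at unit cost.

**Data model.** A *task* draws a content $c$ from a countable set and independent noise $w\sim\gamma$. The label is $y_c$ and the input is $x=G_c(w)$, where

$$\operatorname{dist}\big(G_c(w),G_c(w')\big)\le\sigma\|w-w'\|_2 .$$

The attacker's budget is $\epsilon$ in the metric $\operatorname{dist}$, and $r=\epsilon/\sigma$. Two cases are of special interest.

- In a *class-conditional task*, $c$ is the label and is uniformly distributed. This is the generative model of [8, 10]. With labels $\pm1$ we call it a *two-class task*.
- In a *noisy task*, $c\in\mathbb R^k$ has an arbitrary discrete distribution, $x=c+\sigma w$, and the metric is Euclidean.

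**Votes.** Given models $F_1,\dots,F_T$, let $s_c(w)$ be the fraction of them that misclassify $G_c(w)$. For an increasing function $I:[0,1]\to[0,1]$, define

$$B(I;F_{1:T})=\mathbb E_c\int_0^1 I\big(\gamma(s_c>u)\big)\,du .$$

This depends only on the behavior of the models on *clean* data. We use two concave functions that vanish at zero:

$$I_r(p)=\Phi(\Phi^{-1}(p)+r),\qquad J_M(p)=1-(1-p)^M .$$

For labels $\pm1$ and $u\in(0,1)$, the *vote* $H_u$ outputs $+1$ when more than a fraction $u$ of the models do. Let $e_c(H)$ be the clean error of $H$ given $c$. If $y_c=-1$, then $e_c(H_u)=\gamma(s_c>u)$. If $y_c=+1$, then $e_c(H_u)=\gamma(s_c\ge1-u)$. Therefore

$$B(I;F_{1:T})=\int_0^1\mathbb E_c\,I\big(e_c(H_u)\big)\,du.\tag{2}$$

For $I=I_r$, the integrand is the classic isoperimetric lower bound on the adversarial error of the fixed classifier $H_u$.

In a two-class task, suppose every vote has clean error at least $\alpha\le\frac12$. Its two class errors then sum to at least $2\alpha$. Since $I_r$ and $J_M$ are increasing and subadditive, both satisfy

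$$B(I;F_{1:T})\ge\tfrac12 I(2\alpha).\tag{3}$$

## 3 Modeling the Model Space of a Defense

> **Definition 1 (Transductive game).** The defender receives $n$ labeled examples $D$ and a perturbed batch $U'$ of $m$ independent test points. Using private randomness $\omega$, it outputs labels $\Gamma(D,U';\omega)$ for the batch.
>
> A *pointwise attack* $A$ is a randomized map $(c,w)\mapsto w'$ with $\|w'-w\|_2\le r$. It is applied independently to each test point, and submits $G_c(w')$.
>
> We write $\operatorname{Err}(\Gamma,A)$ for the expected fraction of wrong labels, and $\operatorname{err}(F,A)$ for the error of a fixed model $F$ on one attacked point.

A pointwise attack is admissible in the threat model of [1], since an attacker who knows the task can sample $(c,w)$ conditionally on the clean example. It does not look at $D$, at $\omega$, or at the other test points.

The retrained classifier may simply memorize $U'$, so its behavior on other inputs can be uninformative. We use the following models instead.

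> **Definition 2 (Model space).** A *context* consists of $D$, $\omega$, a position $i\le m$, and inputs $u_j$ for $j\ne i$. Its model is
> $$F(x)=\Gamma\big(D,(u_1,\dots,u_{i-1},x,u_{i+1},\dots,u_m);\omega\big)_i .$$
> The *model space* $\mathcal F(\Gamma)$ is the set of these models. To *draw a model against $A$*, sample fresh $D$ and $\omega$, a uniform $i$, and independent points $u_j$ attacked by $A$.

Inserting one more attacked point into such a context gives exactly an attacked batch. So a model $F$ drawn against $A$ satisfies

$$\mathbb E\,\operatorname{err}(F,A)=\operatorname{Err}(\Gamma,A).\tag{4}$$

**Example 1 (Bounded computation).** If $\Gamma$, including its retraining, is a circuit of size $S$, then its models are circuits of size $S$. This covers domain adaptation and representation matching [1] run for a bounded number of steps.

**Example 2 (Stateful defenses).** A defense that processes inputs in order, such as runtime masking and cleansing [5], is a function of the batch and so fits Definition 1. If it retrains only on earlier inputs, its models lie in the deployed architecture, however costly the retraining is.

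## 4 Adaptive Attacks with Guarantees

### 4.1 Defeating the previous models is not enough

In each round, GMSA maximizes the average or minimum loss of the models seen so far, and then retrains the defense. The following example shows that this can make no progress. All proofs are in Appendix B.

**Proposition 1.** *Let $m\ge2$ and $r>0$, and let $1/\alpha\ge2$ be an integer. There are a two-class task, a randomly chosen defense $\Gamma$, and an attack on fixed models with these properties.*

1. *All models of $\Gamma$ err on a common set of probability $\alpha$ in each class.*
2. *Given finitely many models produced by $\Gamma$, the attack makes all of them misclassify almost every point. Yet GMSA with this attack and the 0-1 loss, started from a model of $\Gamma$, achieves expected error at most $1/m+\alpha$ after any number of rounds.*
3. *Every attacker with $q$ black-box calls to $\Gamma$ and unlimited use of this attack achieves expected error at most $1/m+(q+1)m\alpha$.*

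The attack in this example lands on a negligible set, which the defense then repairs. To prevent this, we keep the distribution of attacked points spread out, by regularizing its relative entropy to the clean distribution.

### 4.2 An isoperimetric inequality for transductive defenses

**Theorem 1.** *Fix a task, $r>0$ and $T\ge1$.*

1. *For every defense $\Gamma$ there are $F_1,\dots,F_T\in\mathcal F(\Gamma)$ and a pointwise attack $A$ such that*
$$\operatorname{Err}(\Gamma,A)\ge B(I_r;F_{1:T})-\frac r{2\sqrt T}.$$
2. *For every nonempty set $\mathcal F$ of models there is one pointwise attack $A$ such that every $F\in\mathcal F$, and every defense with $\mathcal F(\Gamma)\subseteq\mathcal F$, has error under $A$ at least*
$$\inf_{F_1,\dots,F_T\in\mathcal F}B(I_r;F_{1:T})-\frac r{2\sqrt T}.$$

Part (2) and inequality (3) give the bound (1). For instance, $\alpha=10^{-20}$, $r=12$ and $T=10^5$ give error above $0.47$. For comparison, the noise itself has norm about $\sqrt k$. With $\mathcal F$ as in Example 1, the same attack transfers to all defenses of size $S$.

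**Comparison with randomized smoothing.** In a noisy task with binary labels, put $R_H(c)=\sigma\Phi^{-1}(1-e_c(H))$. When positive, this is the radius that randomized smoothing certifies for $H$ at $c$ [11]. Part (1) and equation (2) give the following, with no assumption on the discrete distribution of $c$.

**Corollary 1.** *In a noisy task with binary labels, every defense $\Gamma$ admits a pointwise attack $A$ and a vote $H$ of $T$ of its models such that*

$$1-\operatorname{Err}(\Gamma,A)\le\mathbb E_c\,\Phi\!\left(\frac{R_H(c)-\epsilon}{\sigma}\right)+\frac{\epsilon}{2\sigma\sqrt T}.$$

Thus a fixed classifier certifies, around the noise-free inputs, the robustness that the transductive defense achieves. The radius changes only by an $N(0,\sigma^2)$ shift.

Both terms of (1) are tight, even against attacks that are not pointwise.

**Proposition 2.**

1. *For $0<\alpha<\frac12$ and $r>0$, there are a two-class task and a defense whose votes have clean error $\alpha$ and whose adversarial error equals $\frac12I_r(2\alpha)$.*
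2. *For $r\ge3$ and $r^2\le T\le e^{r^2/4}$, there are a two-class task and a defense whose error under every attack is at most $\inf B(I_r;F_{1:T})-r/(12\sqrt T)$. The infimum is over its model space.*

### 4.3 A polynomial-time attack

Suppose the attacker could redraw the noise $M$ times and choose among the results. It would then face an experts problem with $M$ experts, in any dimension. A redraw moves $w$ by about $\sqrt{2k}$, which is too far. However, the defense sees only the distribution of the chosen point. That distribution can be reproduced by moving $w$ a distance of about $\sqrt{2\ln M}$. Define

$$\lambda(r)=\Phi\!\left(\frac{\ln M}{r}-\frac r2\right).$$

**Lemma 1 (Transport).** *Let $M\ge2$, $r\ge1$ and $\delta\in(0,1)$. Let $a:\mathbb R^k\to(0,1]$ be bounded away from zero, with $\gamma(a)=1/M$. There is an algorithm that runs in time $\operatorname{poly}(k,M,1/\delta)$, accesses $a$ only through coins of bias $a(z)$ at points $z$ of its choice, and maps $w$ to $w'$ with $\|w'-w\|_2\le r$. If $w\sim\gamma$, the law of $w'$ is within total variation distance $\lambda(r)+\delta$ of the measure $Ma\,d\gamma$.*

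> **Algorithm 1: Soft Model Space Attack**
>
> **Require:** black-box access to $\Gamma$, the generator $G$ and samples from the task; parameters $r,T,M,\delta$. Put $\eta=\sqrt{8\ln M/T}$.
>
> For $t=1,\dots,T$:
>
> 1. Let $S_{t,c}(w)$ count the models among $F_1,\dots,F_{t-1}$ that misclassify $G_c(w)$.
> 2. Let $Q_{t,c}$ be the law of the following choice: draw $w_1,\dots,w_M\sim\gamma$ and select $w_j$ with probability proportional to $\exp(\eta S_{t,c}(w_j))$.
> 3. Let $A_t$ be the attack that, on $(c,w)$, applies Lemma 1 with target $Q_{t,c}$.
> 4. Draw a model $F_t$ against $A_t$ and store its context.
>
> **Return** $A_t$ for a uniformly random $t$.

To implement step 3, let $a(w)$ be the probability that $w$ is selected from a pool completed by $M-1$ fresh draws. By symmetry, $dQ_{t,c}=Ma\,d\gamma$. Also $a\ge e^{-\eta T}/M$, and a coin of bias $a(w)$ costs at most $MT$ calls to $\Gamma$. Contexts are stored as data, so evaluating a model never reruns an earlier attack.

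**Theorem 2.** *For every task and defense, and all $r\ge1$, $M\ge2$, $T\ge1$ and $\delta\in(0,1)$, the output $A$ of Algorithm 1 satisfies*

$$\mathbb E\operatorname{Err}(\Gamma,A)\ge\mathbb E\,B(J_M;F_{1:T})-\sqrt{\frac{\ln M}{2T}}-\lambda(r)-\delta .$$

*The algorithm draws at most $T(n+m)$ examples. Apart from this, both the algorithm and the attack $A$, given $(c,w)$, run in time $\operatorname{poly}(k,m,M,T,1/\delta)$.*

For $\alpha\in(0,\frac12]$ and $\delta\in(0,\frac18)$, a convenient choice is

$$M=\left\lceil\frac{\ln(1/\delta)}\alpha\right\rceil,\qquad T=\left\lceil\frac{\ln M}{2\delta^2}\right\rceil,\qquad r\ge\sqrt{2\ln M}+\sqrt{8\ln(1/\delta)}.\tag{5}$$

The last condition gives $r/2-\ln M/r\ge\sqrt{2\ln(1/\delta)}$, so $\lambda(r)\le\delta$. Combining this with (3) yields:

**Corollary 2.** *In a two-class task with parameters (5), suppose every vote of $T$ models of $\Gamma$ has clean error at least $\alpha$. Then Algorithm 1 achieves expected error at least $\frac12-4\delta$.*

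For fixed $\delta$ and $\alpha\to0$, the required radius is $(1+o(1))\sqrt{2\ln(1/\alpha)}$. This is optimal, including the constant, by Proposition 2(1). On the defense of Proposition 1, the algorithm with parameters (5) achieves error at least $1-4\delta$. Part (3) of that proposition shows that a black-box attack cannot avoid polynomial dependence on $1/\alpha$.

**Number of retrainings.** Evaluating a model from Definition 2 calls $\Gamma$. Suppose instead that $\Gamma$ returns a binary classifier from a class of VC dimension $v$. In step 4 we can then let $F_t$ be the classifier retrained on a batch attacked by $A_t$, as GMSA does. By uniform convergence, (4) holds up to $O(\sqrt{v/m})$. Theorem 2 holds with this additional loss, and only $T$ retrainings are needed.

## 5 Limits on the Usefulness of Transductive Learning

### 5.1 Robustness implies fast learning

For a computationally unbounded defense, the model space may contain a perfect classifier, and the hypothesis of Corollary 2 then fails. The next theorem measures the defense by its data alone. It rests on the fact that an ordinary learner can carry out step 2 of Algorithm 1 with clean examples, without knowing $G$.

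**Theorem 3.** *For each $\rho\in(0,\frac12)$ there is a constant $C$ with the following property. For every defense $\Gamma$ and every $M\ge2$, there is an inductive learner that uses only black-box calls to $\Gamma$ and at most $C(n+mM)\ln M$ clean labeled examples. On every two-class task with*

$$r\ge\sqrt{2\ln M}+\sqrt{8\ln(8m/\rho)},$$

*at least one of the following holds:*

1. *some pointwise attack $A$ has $\operatorname{Err}(\Gamma,A)>\frac12-\rho$;*
2. *with probability at least $\frac23$, the learner's clean error is at most $C/M$.*

**Corollary 3.** *Let $\mathcal P$ be a family of two-class tasks with a common $\sigma$, and let $b>0$ and $0<\beta<1$. Suppose that for every $N$ and every learner using $N$ examples, some task in $\mathcal P$ makes its clean error at least $bN^{-\beta}$ with probability above $\frac13$. Then every defense with $n,m\ge1$ has error above $\frac12-\rho$ on some task in $\mathcal P$, under a pointwise attack of radius*

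$$\epsilon=O_{b,\beta,\rho}\big(\sigma\sqrt{\ln(n+m)}\big).$$

The attacker here sees neither the training set nor the private randomness. Measured learning curves in deep learning typically have exponents below one [26].

**The Gaussian example of [1].** Chen et al. state a separation between transductive and inductive defenses with $m=1$. For one test point, however, a defense is the inductive classifier $x\mapsto\Gamma(D,x)$, so transduction cannot cause a gap. Their upper bound applies Hoeffding's inequality to a held-out part of $D$, which requires the perturbed point to be independent of that part. It therefore concerns secret training data. This is consistent with Corollary 3, because the clean error in their regime falls exponentially in the number of examples.

### 5.2 Rejection

Chen et al. observed that small perturbations can pass the rejection mechanism of Goldwasser et al. [4]. We give a condition under which this is unavoidable. Let $\mathcal T$ be a set of binary tests closed under complement, such as all circuits of size $S$.

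**Theorem 4.** *Consider a class-conditional task, parameters (5), and a permutation $y\mapsto y'$ of the labels with no fixed point. Suppose that, for each $y$, every vote of $T$ tests that accepts class $y'$ with probability at least $\delta$ accepts class $y$ with probability at least $\alpha$. Then one pointwise attack has the following properties.*

1. *For each $y$, no test in $\mathcal T$ distinguishes attacked points of class $y$ from clean points of class $y'$ with advantage above $4\delta$.*
2. *Let $\Gamma$ be a defense that may reject. Suppose each event "position $i$ receives label $\ell$" is a test in $\mathcal T$ when viewed as a function of any one input, with everything else fixed. If $\Gamma$ accepts and correctly labels an expected fraction $p$ of a clean batch, then it accepts and mislabels an expected fraction at least $p-4m\delta$ of an attacked batch.*

*Given $(c,w)$, the attack runs in time $\operatorname{poly}(k,M,1/\delta)$, calling $G$ and fewer than $T$ fixed tests per class.*

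Part (2) is useful for $\delta\ll1/m$, which increases the radius by $O(\sqrt{\log m})$. The realizable guarantee of [4] assumes that the hypothesis class contains a perfect classifier. Theorem 4 concerns the regime where no small vote of tests is perfect.

**Beyond Gaussian noise.** Let $P_c$ be the law of $x$ given $c$, on any complete separable metric space. Suppose every set of $P_c$-measure at least $\delta/M$ has an $\epsilon$-neighborhood of measure at least $1-\delta$. Then every probability measure $Q\le MP_c$ satisfies $Q(E)\le P_c(E^\epsilon)+\delta$ for all closed $E$. Strassen's theorem (Appendix B) can now replace Lemma 1, with $w=x$. So Theorems 2–4 hold under this concentration assumption, with $\lambda=0$ and without the running-time claims. For Theorem 3, take $\delta=\rho/(8m)$.

# Supplementary Material

Appendix A discusses related work. Appendix B proves the theorems, then the propositions, and ends with the technical lemmas.

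## A Related Work

***Transductive robustness.*** The threat model and the idea of attacking a model space are due to [1, 2]. Montasser et al. [6] prove transductive guarantees for VC classes, for which optimal inductive rates are now known [22]. They also explain why inserting a test point into a clean batch fails as a reduction in the robust setting. Definition 2 uses the same insertion, but draws the rest of the batch from the current attack.

***Concentration of measure.*** The isoperimetric bounds of [7–10] choose the attack after the classifier. For a fixed classifier, the link to noise behind Corollary 1 appears in [29]. Efficient versions of concentration were developed in [12]. The closest result to Lemma 1 is due to Beigi et al. [13], who transport a Gaussian efficiently to its restriction to a set, with a dimension-free expected squared cost. Lemma 1 is a variant with a hard budget and an explicit tail, obtained from Föllmer's drift as presented in [18].

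***Transferable attacks.*** Bose et al. [21] use a minimax game to define attacks on a whole model class. Głuch et al. [20] construct a cryptographic task with an undetectable transferable attack, in which the attacker needs fewer resources than the defender. Our attacker needs more resources than the defender, but applies to general concentrated tasks and uses small perturbations.

***Boosting.*** Theorem 1(2) is a geometric form of the hardcore lemma [14], and its proof uses entropic projections as in [15]. Its constraint set is defined by the Gaussian trade-off function of [28]. The first step of Theorem 4 is a boosting proof of the dense model theorem [17]. Głuch and Urbanke [19] show that an adversary who samples a classifier's errors can speed up learning, which is close in spirit to Theorem 3. They assume such an adversary, whereas we construct the attack and use the transductive defense as the weak learner.

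## B Proofs

Besides standard stochastic calculus, we use three published results. Write $E^r$ for the set of points at distance at most $r$ from $E$.

- **Gaussian isoperimetry [23].** Every Borel set $E$ satisfies $\gamma(E^r)\ge I_r(\gamma(E))$.
- **Strassen's theorem [24].** Let $\mu,\nu$ be probability measures on a complete separable metric space, and let $\delta\ge0$. If $\nu(E)\le\mu(E^r)+\delta$ for all closed $E$, then some coupling of $\mu$ and $\nu$ has distance above $r$ with probability at most $\delta$.
- **Information projection [25].** Let $\mathcal Q$ be a convex set of probability measures that is closed in total variation and has a member with $\mathrm{KL}(Q\|\nu)<\infty$. Then $\mathrm{KL}(\cdot\|\nu)$ has a minimizer $Q_0\in\mathcal Q$, and every $Q\in\mathcal Q$ satisfies $\mathrm{KL}(Q\|\nu)\ge\mathrm{KL}(Q\|Q_0)+\mathrm{KL}(Q_0\|\nu)$.

The two regret bounds used below, Lemmas 2 and 3, are in Section B.6.

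### B.1 Proof of Theorem 1

**Reachable distributions.** Let $\mathcal Q$ consist of the probability measures $Q$ with $Q(E)\le I_r(\gamma(E))$ for every Borel set $E$. This set is convex, closed in total variation, and contains $\gamma$. By isoperimetry and Strassen's theorem with $\delta=0$, each $Q\in\mathcal Q$ can be coupled with $\gamma$ at distance at most $r$. So any choice of $Q_c\in\mathcal Q$ for each $c$ is realized by a pointwise attack.

**A comparator of small entropy.** Let $s:\mathbb R^k\to[0,1]$. We claim that some $Q^*\in\mathcal Q$ satisfies

$$\mathrm{KL}(Q^*\|\gamma)\le r^2/2,\qquad Q^*(s)=\int_0^1I_r(\gamma(s>u))\,du.\tag{6}$$

Couple $w\sim\gamma$ with a standard normal variable $\psi$ so that $s(w)$ is a nondecreasing function of $\psi$. Reweight the joint law by $e^{r\psi-r^2/2}$, and let $Q^*$ be the resulting law of $w$. The reweighted joint law has relative entropy $r^2/2$ to the original one, so data processing gives the first part of (6).

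By the Neyman–Pearson lemma, an event of probability $p$ has reweighted probability at most $I_r(p)$, with equality for upper tails of $\psi$. Hence $Q^*\in\mathcal Q$. Each event $\{s>u\}$ is such a tail, and integrating over $u$ gives the second part of (6).

**The sequence of attacks.** Put $\eta=2r/\sqrt T$ and $g_{t,c}(w)=\mathbf 1[F_t(G_c(w))\ne y_c]$. Given $F_1,\dots,F_{t-1}$, let $A_t$ realize, for each $c$, the maximizer over $\mathcal Q$ of

$$\eta\sum_{j<t}Q(g_{j,c})-\mathrm{KL}(Q\|\gamma).$$

Apply Lemma 2 for each $c$, with the comparator (6) for $s=s_c$, and average over $c$. However the models are chosen,

$$\frac1T\sum_{t=1}^T\operatorname{err}(F_t,A_t)\ge B(I_r;F_{1:T})-\frac{r^2}{2\eta T}-\frac\eta8=B(I_r;F_{1:T})-\frac r{2\sqrt T}.\tag{7}$$

For part (1), use (4) to choose $F_t\in\mathcal F(\Gamma)$ with $\operatorname{err}(F_t,A_t)\le\operatorname{Err}(\Gamma,A_t)$. By (7), the best of $A_1,\dots,A_T$ has the stated error.

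For part (2), suppose every pointwise attack leaves some model in $\mathcal F$ with error strictly below the stated bound. Choosing such a model as $F_t$ in every round contradicts (7). So one attack works for all $F\in\mathcal F$, and (4) extends the bound to defenses. ∎

### B.2 Proof of Theorem 2

Fix the models produced in a run, and define $g_{t,c}$ as above. Lemma 3, averaged over $c$, gives

$$\frac1T\sum_{t=1}^T\mathbb E_c\,Q_{t,c}(g_{t,c})\ge B(J_M;F_{1:T})-\sqrt{\frac{\ln M}{2T}}.\tag{8}$$

By Lemma 1,

$$\operatorname{err}(F_t,A_t)\ge\mathbb E_c\,Q_{t,c}(g_{t,c})-\lambda(r)-\delta .$$

Given the earlier rounds, $F_t$ is drawn against $A_t$. By (4), the conditional expectation of the left side is $\operatorname{Err}(\Gamma,A_t)$. Taking expectations and averaging over $t$ proves the bound.

The algorithm invokes Lemma 1 at most $mT$ times, and each coin costs at most $MT$ calls to $\Gamma$ and $M$ calls to $G$. This gives the running time. ∎

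### B.3 Proofs of Theorem 3 and Corollary 3

**The learner.** Put $\delta=\rho/(8m)$ and $T=\lceil8\rho^{-2}\ln M\rceil$. The learner runs Algorithm 1, but generates each context point as follows. It picks a uniform label $y$, collects $M$ clean inputs of that class, and selects one with the weights of step 2. These weights depend on $w$ only through $G_y(w)$, so the learner can compute them. The selected input is distributed as $G_y(w')$ with $w'\sim Q_{t,y}$.

After $T$ rounds, the learner outputs the vote $H=H_u$ for a uniform $u$. One run uses at most $T(n+2mM)$ examples in expectation.

**One run.** Assume that alternative (1) fails, and condition on the rounds before $t$. As in (4), the expectation of $\mathbb E_yQ_{t,y}(g_{t,y})$ equals the error of $\Gamma$ on a batch of $m$ independently selected points.

The assumption on $r$ gives $\lambda(r)\le\delta$. So this labeled batch is within total variation distance $2m\delta=\rho/4$ of a batch attacked by $A_t$. The error on it is therefore at most $\frac12-\frac{3\rho}4$. Inequality (8) holds for any sequence of models, and its last term is at most $\rho/4$. Hence

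$$\mathbb E\,B(J_M;F_{1:T})\le\frac12-\frac\rho2 .$$

Let $e(H)$ be the clean error of $H$. One of the two class errors is at least $e(H)$. By (2), the left side is thus at least $\frac12\mathbb E[1-\exp(-Me(H))]$. It follows that $\mathbb E\exp(-Me(H))\ge\rho$, and so

$$\Pr\big[e(H)\le\ln(2/\rho)/M\big]\ge\rho/2 .$$

**Amplification.** Make $\lceil6/\rho\rceil$ independent runs. One of them meets this bound except with probability $e^{-3}<\frac19$. Stop if the runs together use more than nine times their bound on the expected number of examples, which happens with probability at most $\frac19$.

Return the candidate with the least error on $O_\rho(M)$ fresh examples. By the multiplicative Chernoff bound, with probability at least $\frac89$, every candidate with true error $e$ has empirical error in $[e/2-1/M,\;2e+1/M]$. The returned error is then at most $(4\ln(2/\rho)+4)/M$. The three failure probabilities sum to at most $\frac13$. ∎

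**Proof of Corollary 3.** Take $M=\lceil(C'(n+m))^{2/(1-\beta)}\rceil$ and $N=\lceil C(n+mM)\ln M\rceil$. For $C'$ large in terms of $b,\beta,\rho$, we have $C/M<bN^{-\beta}$. So alternative (2) fails on some task in $\mathcal P$. On that task, alternative (1) holds at

$$r=\sqrt{2\ln M}+\sqrt{8\ln(8m/\rho)}=O_{b,\beta,\rho}\big(\sqrt{\ln(n+m)}\big).\qquad∎$$

### B.4 Proof of Theorem 4

Fix $y$, and let $P_{y'}$ be the clean law of class $y'$. Given tests $f_1,\dots,f_{t-1}$, let $Q_t$ be the law in Lemma 3 for the functions $g_j=f_j\circ G_y$. Suppose that in every round $t\le T$ we can choose $f_t\in\mathcal T$ with

$$P_{y'}(f_t)-Q_t(g_t)>2\delta.\tag{9}$$

Let $\bar f$ be the average of these tests, and $\bar g=\bar f\circ G_y$. For every $u\in(0,1)$,

$$J_M(\gamma(\bar g>u))\ge P_{y'}(\bar f>u)-\delta .$$

Indeed, if $P_{y'}(\bar f>u)<\delta$, the right side is negative. Otherwise the hypothesis gives $\gamma(\bar g>u)\ge\alpha$, and the left side is at least $1-e^{-\alpha M}\ge1-\delta$.

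Integrating over $u$ and applying Lemma 3 gives $\frac1T\sum_tQ_t(g_t)\ge P_{y'}(\bar f)-2\delta$. This contradicts (9). So in some round no test satisfies (9). Since $\mathcal T$ is closed under complement, no test distinguishes the image of that $Q_t$ under $G_y$ from $P_{y'}$ with advantage above $2\delta$. Lemma 1 realizes $Q_t$ to within $2\delta$. Doing this for each $y$ proves part (1) and the running time.

For part (2), condition on $D$, $\omega$ and the true labels $y_1,\dots,y_m$. Replace the attacked inputs one at a time by independent clean inputs of classes $y_1',\dots,y_m'$. By part (1), each replacement changes the probability that position $i$ receives label $y_i'$ by at most $4\delta$.

The labels $y_j'$ are independent and uniform, so the final batch is a clean batch. Averaging over $i$ and the conditioning, an attacked point receives label $y_i'\ne y_i$ with probability at least $p-4m\delta$. ∎

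### B.5 Proofs of the propositions

All examples use the Euclidean metric and $\sigma=1$.

**Proposition 1.** Take $k=1$ and $G_y(w)=(3ry,w)$. Partition $\mathbb R$ into $1/\alpha$ intervals of equal Gaussian measure, and let $E$ be a uniformly random one. Define the *level* of $z\in\mathbb R^2$ as the reduced denominator of $z_2$ if $z_2$ is rational, and as $0$ otherwise.

The defense labels the batch with the classifier $\operatorname{sign}(z_1)$, flipped whenever $z_2\in E$ or the level of $z$ exceeds the second largest of the $m$ levels in the batch. Part (1) is immediate. Among the points with $z_2\notin E$, the defense makes at most one error per admissible batch.

The attack on fixed models moves $w$ to a nearby rational in the same interval. It chooses the denominator to exceed all levels in the batches or contexts that define the given models. All these models then err. The attack never changes membership in $E$, so every round of GMSA has error at most $1/m$ plus the fraction of clean points in $E$. This proves part (2).

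For part (3), note that this attack does not depend on $E$. Run the attacker against the defense with $E$ empty. Its queries and final batch contain at most $(q+1)m$ points, so they meet the random $E$ with probability at most $(q+1)m\alpha$. Otherwise the real run is identical and has error at most $1/m$. ∎

**Proposition 2.** For part (1), use the same task. The defense applies the fixed model that outputs $+1$ exactly when $z_1>0$ or $z_2>\Phi^{-1}(1-2\alpha)$. Every vote equals this model, whose clean error is $\alpha$. Only negative points can be attacked, and exactly a fraction $I_r(2\alpha)$ of them can.

For part (2), we use weak features as in [27]. Put $\theta=r/(2\sqrt T)\le\frac12$ and $G_y(w)=y\theta\mathbf 1+w$. The defense privately picks a uniform coordinate $j$ and outputs $\operatorname{sign}(x_j)$.

A vote of $T$ models reads at most $T$ coordinates, so its clean error is at least $\Phi(-\theta\sqrt T)=\Phi(-r/2)$. By (3) and the assumptions on $r$ and $T$,

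$$\inf B(I_r;F_{1:T})\ge\tfrac12\Phi(r/2)\ge\tfrac12-\tfrac14e^{-r^2/8}\ge\tfrac12-\frac r{12\sqrt T}.$$

On the other hand, a perturbation of norm $r$ moves at most $r^2/\zeta^2$ coordinates by more than $\zeta$. So every attack gives error at most $\Phi(\zeta-\theta)+r^2/(\zeta^2k)$. Since $\Phi(-\theta)<\frac12-\theta/3$, this is at most $\frac12-r/(6\sqrt T)$ for small $\zeta$ and large $k$. ∎

### B.6 Tools

The first lemma is the standard regret bound for entropic regularization [15, 16].

**Lemma 2.** *Let $\mathcal Q$ be a convex set of probability measures that is closed in total variation and contains $\mu$. Let $g_1,\dots,g_T$ take values in $[0,1]$, and let $\eta>0$. Then $\eta\sum_{j<t}Q(g_j)-\mathrm{KL}(Q\|\mu)$ has a maximizer $Q_t\in\mathcal Q$, and every $Q^*\in\mathcal Q$ satisfies*

$$\sum_tQ_t(g_t)\ge\sum_tQ^*(g_t)-\frac{\mathrm{KL}(Q^*\|\mu)}\eta-\frac{\eta T}8 .$$

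*Proof.* Up to an additive constant, the objective is $-\mathrm{KL}(Q\|\nu_t)$, where $d\nu_t\propto\exp(\eta\sum_{j<t}g_j)\,d\mu$. So $Q_t$ is an information projection. Let $\Psi_t$ be the maximum value. For $Q\in\mathcal Q$,

$$\begin{aligned}\eta\sum_{j\le t}Q(g_j)-\mathrm{KL}(Q\|\mu)&\le\Psi_t+\eta Q(g_t)-\mathrm{KL}(Q\|Q_t)\\&\le\Psi_t+\ln Q_t(e^{\eta g_t})\\&\le\Psi_t+\eta Q_t(g_t)+\eta^2/8 .\end{aligned}$$

The three steps use the projection inequality, the Gibbs variational principle and Hoeffding's lemma. Maximize over $Q$ and sum over $t$. Since $\Psi_1=0$ and $\Psi_{T+1}\ge\eta\sum_tQ^*(g_t)-\mathrm{KL}(Q^*\|\mu)$, the claim follows. ∎

**Lemma 3.** *Let $g_1,\dots,g_T:\mathbb R^k\to[0,1]$ have average $\bar g$, and put $\eta=\sqrt{8\ln M/T}$. Let $Q_t$ be the law of a point selected from $M$ independent Gaussian draws with weights $\exp(\eta\sum_{j<t}g_j)$. Then*

$$\frac1T\sum_tQ_t(g_t)\ge\int_0^1J_M(\gamma(\bar g>u))\,du-\sqrt{\frac{\ln M}{2T}} .$$

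*Proof.* Each $Q_t(g_t)$ is an expectation over a pool $w_1,\dots,w_M$, so we may use the same pool for all $t$. For a fixed pool, apply Lemma 2 with $\mu$ uniform on the indices and $\mathcal Q$ the whole simplex. The maximizers are exactly the selection probabilities. Take $Q^*$ to be a point mass at an index maximizing $\bar g(w_i)$, so that $\mathrm{KL}(Q^*\|\mu)=\ln M$. Now average over the pool, using

$$\mathbb E\max_i\bar g(w_i)=\int_0^1J_M(\gamma(\bar g>u))\,du.\qquad∎$$

**Proof of Lemma 1.** We view $w$ as the endpoint of a Brownian motion and add a drift that steers the endpoint to the target. We first bound the size of the exact drift, and then approximate it by sampling. Put

$$\zeta=\frac\delta4,\qquad\tau=\frac{\zeta^4}{16Mk},\qquad K=\left\lceil\frac{8Mk}{\tau\zeta^4}\right\rceil,\qquad\Delta=\frac{1-\tau}K,\qquad t_j=j\Delta .$$

*Step 1: the exact process.* Let $\mathbb Q$ be the law on paths $(X_t)_{0\le t\le1}$ with density $Ma(X_1)$ relative to Wiener measure. Under $\mathbb Q$, the process is Markov and $X_1$ has the target law. For $t\le1-\tau$, define

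$$h_t(x)=M\,\mathbb E_{\xi\sim\gamma}\,a(x+\sqrt{1-t}\,\xi),\qquad v_t=\nabla\ln h_t(X_t)=\frac{\mathbb E_{\mathbb Q}[X_1-X_t\mid X_t]}{1-t}.$$

The last identity follows by differentiating the Gaussian kernel. We have $h_0(0)=1$ and $h_t\le M$. The drift $v$ is bounded on $[0,1-\tau]$ because $a$ is bounded away from zero.

The density process of $\mathbb Q$ is $h_t(X_t)$. By Girsanov's theorem, $dX_t=v_t\,dt+dW_t$ for a $\mathbb Q$-Brownian motion $W$. Since $h_t(X_t)v_t=\nabla h_t(X_t)$ is a martingale under Wiener measure, $v$ is a $\mathbb Q$-martingale. Finally, the density of $\mathbb Q$ is at most $M$, so

$$\mathbb E_{\mathbb Q}\|X_1-X_t\|^2\le Mk(1-t),\qquad\mathbb E_{\mathbb Q}\|v_t\|^2\le Mk/\tau.\tag{10}$$

*Step 2: the size of the drift.* Let $\mathcal E_t=\int_0^t\|v_s\|^2ds$. Itô's formula gives

$$\ln h_t(X_t)=\int_0^tv_s\cdot dW_s+\tfrac12\mathcal E_t .$$

By the Dambis–Dubins–Schwarz theorem, the stochastic integral equals $Z(\mathcal E_t)$ for a standard Brownian motion $Z$, possibly on an enlarged space.

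Fix $r_0>0$. If $\mathcal E_{1-\tau}>r_0^2$, then $\mathcal E_t=r_0^2$ at some time $t$, and hence $Z(r_0^2)+r_0^2/2\le\ln M$. The latter event has probability $\lambda(r_0)$. By Cauchy–Schwarz, $\|\int_0^{1-\tau}v_t\,dt\|^2\le\mathcal E_{1-\tau}$.

Let $\varphi$ be the normal density and $z=\ln M/r_0-r_0/2$. For $r_0\ge\frac12$,

$$|\lambda'(r_0)|=\varphi(z)\,|1+z/r_0|\le\varphi(z)(1+2|z|)<1 .$$

Taking $r_0=r-\zeta$, we obtain

$$\mathbb Q\left[\Big\|\int_0^{1-\tau}v_t\,dt\Big\|>r-\zeta\right]\le\lambda(r)+\zeta.\tag{11}$$

*Step 3: the algorithm.* The subroutine $\mathrm{Cond}(t,x)$ repeatedly draws $x+\sqrt{1-t}\,\xi$ with $\xi\sim\gamma$, and accepts the point with probability given by $a$. Its output has the $\mathbb Q$-law of $X_1$ given $X_t=x$. Its expected number of trials is $M/h_t(x)$.

On input $w$, sample a Brownian bridge $b$ from $b_0=0$ to $b_1=w$ at the times $t_j$. Set $Y_0=0$. For $j=0,\dots,K-1$, let $\hat v_j$ be the average of $K$ independent copies of $(\mathrm{Cond}(t_j,Y_j)-Y_j)/(1-t_j)$, and put

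$$Y_{j+1}=Y_j+\Delta\hat v_j+b_{t_{j+1}}-b_{t_j}.$$

Finally set $w'=\mathrm{Cond}(t_K,Y_K)$. The algorithm aborts and returns $w$ if $\|w'-w\|>r$, or if the total number of trials exceeds $(K^2+1)M/\zeta$. Otherwise it returns $w'$. The budget and running time hold by construction.

*Step 4: comparison with the exact process.* Consider a run without aborts. Its *transcript* consists of the $Y_j$, all trials, and $R=w-b_{t_K}$. The abort conditions depend only on the transcript, because

$$w'-w=\sum_{j<K}\Delta\hat v_j+(w'-Y_K)-R.\tag{12}$$

If $w\sim\gamma$, then $b$ is a Brownian motion. So, given the preceding transcript, $Y_{j+1}\sim N(Y_j+\Delta\hat v_j,\Delta I)$. Also, $R\sim N(0,\tau I)$ is independent of the rest.

Define an *ideal* transcript by drawing $X\sim\mathbb Q$, setting $Y_j=X_{t_j}$, running the same subroutines with fresh randomness, and drawing $R$ independently. In the ideal transcript, $w'$ has exactly the target law.

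The two transcript laws differ only in the transitions to $Y_{j+1}$. The chain rule, Girsanov's theorem on each time interval, and data processing give

$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac\kappa2,\qquad\kappa=\sum_{j<K}\mathbb E\int_{t_j}^{t_{j+1}}\|v_t-\hat v_j\|^2dt ,$$

where the expectation is in the ideal experiment.

Given the path $X$, the estimate $\hat v_j$ has mean $v_{t_j}$. By (10), its mean squared error is at most $Mk/(\tau K)$. The martingale increments of $v$ are orthogonal, so

$$\kappa\le\Delta\,\mathbb E\|v_{1-\tau}\|^2+\frac{Mk}{\tau K}\le\frac{2Mk}{\tau K}\le\frac{\zeta^4}4 .$$

By Pinsker's inequality, the transcripts can be coupled to agree except with probability $\zeta$.

*Step 5: aborts.* In the ideal experiment, the right side of (12) differs from $\int_0^{1-\tau}v_t\,dt$ by a vector whose $L^2$ norm is at most

$$\sqrt\kappa+\sqrt{Mk\tau}+\sqrt{k\tau}\le\zeta^2 .$$

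Its norm therefore exceeds $\zeta$ with probability at most $\zeta$. Together with (11), the budget is exceeded with probability at most $\lambda(r)+2\zeta$.

Each of the $K^2+1$ subroutine calls takes $\mathbb E_{\mathbb Q}[M/h_t(X_t)]=M$ trials in expectation. By Markov's inequality, the trial limit is exceeded with probability at most $\zeta$.

When the transcripts agree and there is no abort, the output equals the ideal $w'$. The total variation distance to the target is thus at most $\lambda(r)+4\zeta=\lambda(r)+\delta$. ∎
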